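# Universal Glivenko–Cantelli Classes on General Measurable Spaces

Claude

*Autonomous unpublished manuscript*

For a countable, uniformly bounded class of measurable functions on a standard Borel space, van Handel showed that the universal Glivenko–Cantelli property is equivalent to each of three others: finite bracketing for every law, total boundedness in $L^1$ for every law, and absence of σ-independent sequences. He asked whether counterexamples on other spaces need extra axioms. We settle the twelve implications among these properties, for such classes, on arbitrary measurable spaces. Three are classical, six fail in ZFC, and three hold if and only if Lebesgue measure extends to all sets. For countably generated spaces, such as subsets of the line, we show that ZFC, if consistent, neither proves nor refutes that total boundedness for every law implies the universal Glivenko–Cantelli property.

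**KEY WORDS:** Laws of large numbers; bracketing; universally null sets; outer measure; forcing.

## 1. INTRODUCTION

Throughout, $\mathcal F$ is a countable, uniformly bounded class of measurable real functions on a measurable space $(X,\mathcal A)$. Sets are identified with their indicators. A *law* is a probability measure $P$ on $\mathcal A$, and $P_n$ is the empirical measure of $n$ independent observations from $P$. We call $\mathcal F$ a *Glivenko–Cantelli class* for $P$ if $\sup_{f\in\mathcal F}|\int f\,d(P_n-P)|\to0$ almost surely.

An $\varepsilon$-*bracket* for $P$ is a set $\{f:g\le f\le h\}$, where $g,h$ are measurable and $\int(h-g)\,dP\le\varepsilon$. Let $\Omega:=\{0,1\}^{\mathbb N}$, with the coin-tossing law $\lambda$. A sequence $(f_n)$ is *σ-independent* if there are $\alpha<\beta$ such that, for each $z\in\Omega$, some $x\in X$ has $f_n(x)<\alpha$ whenever $z(n)=0$ and $f_n(x)>\beta$ whenever $z(n)=1$. Consider four conditions:

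- **(B)** For every law and every $\varepsilon>0$, finitely many $\varepsilon$-brackets cover $\mathcal F$.
- **(G)** $\mathcal F$ is a *universal* Glivenko–Cantelli class, that is, a Glivenko–Cantelli class for every law.
- **(T)** $\mathcal F$ is totally bounded in $L^1(P)$ for every law $P$.
- **(I)** $\mathcal F$ contains no σ-independent sequence.

On any space, (B) implies (G) by the strong law of large numbers. Also (G) implies (T): the functions $|f-g|$, $f,g\in\mathcal F$, again form a Glivenko–Cantelli class,$^{(15)}$ so the $L^1(P)$ distance on $\mathcal F$ is uniformly approximated by empirical distances.

Dudley, Giné, and Zinn$^{(4)}$ studied (G) on general measurable spaces. They gave necessary conditions and sufficient conditions, brought out the role of universally null sets, and built examples from the continuum hypothesis (CH). Van Handel$^{(16)}$ proved that all four conditions above are equivalent on standard Borel spaces. For other spaces he gave two examples. Under CH, (I) can fail while the other conditions hold. If some non-null set has cardinality below that of the continuum, (I) can hold while the others fail. He asked whether such examples exist under the usual axioms, ZFC, alone. Neither example separates (B), (G), and (T).

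We first determine how much of this characterization survives in the generality of Ref. 4. There is, in ZFC, a measurable space on which every Glivenko–Cantelli class for $\lambda$ becomes universal (Proposition 1 and Theorem 2). On it (G) does not imply (B), and (T) does not imply (G). There is also, in ZFC, a subset of $\Omega$ on which (I) does not imply (T) (Theorem 3). Each of (B), (G), (T) implies (I) on all spaces if and only if $\lambda$ extends to all subsets of $\Omega$ (Theorem 4). So one of van Handel's two examples can be freed of extra axioms, and the other cannot, provided measurable cardinals are consistent.

The σ-algebra in Theorem 2 is a completion. Our main result (Theorem 6) concerns countably generated σ-algebras, which include the Borel σ-algebras of all separable metric spaces. For these, *the equivalence of (T) and (G) is independent of ZFC*. We do not decide whether ZFC alone separates (G) from (B) on such a space.

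The proof uses a tree forcing in the style of Laver,$^{(8)}$ whose nodes are successive random samples. Our use of weak limits to preserve outer measure follows Judah and Shelah.$^{(7)}$ The closest model we know is that of Rosłanowski and Shelah,$^{(9)}$ where every non-null planar set carries a law on the graph of a Borel function. Here the new law has to imitate empirical measures.

## 2. GLIVENKO–CANTELLI CLASSES ON THICK SETS

Call $(A,\alpha,\beta)$ a *witness* for $P$ if $A\in\mathcal A$, $P(A)>0$, $\alpha<\beta$, and the following holds. For every $n$ and $P^{2n}$-almost all $(x_1,\dots,x_n,y_1,\dots,y_n)\in A^{2n}$, some $f\in\mathcal F$ has $f(x_i)<\alpha$ and $f(y_i)>\beta$ for all $i$. Taking $n=1$ shows that $P$ then has no point masses in $A$. We use the following result from Ref. 14, also stated as Theorem 2 of Ref. 4.

**Theorem 1.** (Talagrand.) $\mathcal F$ is a Glivenko–Cantelli class for $P$ if and only if there is no witness for $P$.

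A set $X\subset\Omega$ is *thick* for a Borel law $\mu$ if $\mu^*(X)=1$. Then $B\cap X\mapsto\mu(B)$ defines a law on $X$, the *trace* of $\mu$. All laws on the relative Borel sets of $X$ arise in this way. When no law is named, thickness refers to $\lambda$.

Every Borel law $\mu$ on $\Omega$ is $\lambda\circ\phi^{-1}$ for a Borel map $\phi:\Omega\to\Omega$, which can be taken to be a Borel isomorphism if $\mu$ is nonatomic. For any such representation,

$$X\text{ is thick for }\mu\iff\phi^{-1}(X)\text{ is thick for }\lambda.\tag{1}$$

Indeed, if $X$ is thick for $\mu$ and a Borel set $B$ misses $\phi^{-1}(X)$, then the analytic set $\phi(B)$ misses $X$, so $\lambda(B)\le\mu(\phi(B))=0$. The converse is immediate.

Let $\mathfrak c$ be the cardinality of $\Omega$, and $\kappa$ the least cardinality of a set that is not $\lambda$-null. Sets of cardinality less than $\kappa$ are *universally null*, that is, null for all nonatomic Borel laws. Closing a non-null set under finite changes of coordinates gives a thick set, so there are thick sets of cardinality $\kappa$.

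A probability space $(X,\mathcal A,P)$ with measurable singletons will be called *nearly dominated* if every law on $\mathcal A$ is the sum of a measure absolutely continuous with respect to $P$ and a measure carried by a countable set.

**Proposition 1.** On a nearly dominated space, (G) holds if $\mathcal F$ is a Glivenko–Cantelli class for $P$, and (T) holds if $\mathcal F$ is totally bounded in $L^1(P)$.

*Proof.* Let $(A,\alpha,\beta)$ be a witness for a law $Q$. Having no point masses in $A$, $Q$ has a density there with respect to $P$. The part of $A$ where this density is positive gives a witness for $P$. Now apply Theorem 1.

For the second assertion, fix $Q$. Any sequence in $\mathcal F$ has a subsequence converging in $P$-probability and at each point mass of $Q$. By uniform boundedness it converges in $L^1(Q)$. □

**Theorem 2.** Let $X\subset\Omega$ be thick and of cardinality $\kappa$. Let $\mathcal A$ consist of the intersections of $X$ with the sets measurable for the completion of $\lambda$, and let $P$ be the trace of $\lambda$. Then $(X,\mathcal A,P)$ is nearly dominated.

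*Proof.* The singular part of a law is carried by a $P$-null set, all of whose subsets belong to $\mathcal A$. So it suffices to show that no law $m$ on all subsets of $X$ vanishes on singletons. The argument for this goes back to Grzegorek.$^{(6)}$

Such an $m$ would vanish on universally null sets, hence on sets of cardinality less than $\kappa$. Well-order $X$ in type $\kappa$. For $y\in X$ choose an open set $O_y\supset\{x\in X:x\le y\}$ with $\lambda(O_y)\le1/2$. The set $\{(x,y):x\in O_y\}$ is a countable union of measurable rectangles in $\Omega\times X$. By Fubini's theorem, $x\mapsto m\{y:x\in O_y\}$ is a Borel function with $\lambda$-integral at most $1/2$. But it equals $1$ on the thick set $X$, a contradiction. □

The next two classes are of familiar kinds; for sequences of independent sets see Dudley.$^{(3)}$

**Example 1.** Let $C_1,C_2,\dots$ be Borel sets, independent for $\lambda$, with $\lambda(C_j)=1/j$. Since $\sum j^{-2}<\infty$, almost every pair of points lies in only finitely many $C_j$.

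Suppose there were a witness $(A,\alpha,\beta)$, and take independent $X_i,Y_i$ with law $\lambda(\cdot\mid A)$. Almost surely, for each $n$ some $C_j$ contains $Y_1,\dots,Y_n$ and none of $X_1,\dots,X_n$. For a fixed $j$ these events decrease in $n$ and have probability at most $4^{-n}$. So infinitely many $C_j$ contain both $Y_1$ and $Y_2$, a contradiction. Thus $\{C_j\}$ is a Glivenko–Cantelli class for $\lambda$.

If finitely many brackets cover the class, one of them, $[g,h]$, contains sets $C_j$ with $\sum\lambda(C_j)=\infty$. Then $h\ge1$ almost everywhere by the Borel–Cantelli lemma, while $\int g\,d\lambda\le0$. So there is no finite cover by $\varepsilon$-brackets for any $\varepsilon<1$.

**Example 2.** Take all unions of at most $k$ cylinders of length $k$, for $k=1,2,\dots$. For each $k$ there are finitely many, with measures at most $k2^{-k}$, so the class is totally bounded in $L^1(\lambda)$. Every finite set lies in members of arbitrarily small measure, so it is not a Glivenko–Cantelli class for $\lambda$.

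Both arguments apply unchanged to traces on a thick set. This gives the following:

**Corollary 1.** On the space of Theorem 2, one countable class of sets satisfies (G) but not (B), and another satisfies (T) but not (G). Under CH the same holds on a subset of $\Omega$ with its relative Borel sets.

*Proof.* Apply Proposition 1 to Examples 1 and 2. Under CH there is a thick set meeting every null set in a countable set (Sierpiński$^{(11)}$). With its Borel sets and the trace of $\lambda$, it is nearly dominated. □

## 3. σ-INDEPENDENT SEQUENCES

The sets $\{x\in\Omega:x=0\text{ on }A\}$, for infinite $A\subset\mathbb N$, are null. It is consistent that fewer than $\kappa$ null sets cover $\Omega$, but this cannot happen for null sets of this form. Clopen sets of measure $1/2$ are used below somewhat as in Solecki.$^{(12)}$

**Proposition 2.** Let $K\subset\Omega$ be compact with $\lambda(K)>0$, and let $\mathcal E$ be a family of fewer than $\kappa$ infinite subsets of $\mathbb N$. Then some $x\in K$ takes the value $1$ somewhere on each $A\in\mathcal E$.

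*Proof.* Let $y_0,y_1,\dots$ be independent points of $\Omega$ with law $\lambda$. A *scheme* is an eventually constant sequence $\sigma$ of clopen sets of measure $1/2$. There are countably many schemes. For each, the point $x^\sigma$ given by $x^\sigma(n):=1_{\sigma(n)}(y_n)$ has law $\lambda$.

For a clopen set $O$ of measure $1/2$, let $\sigma[m,O]$ agree with $\sigma$ below $m$ and equal $O$ from $m$ on. Let $K_m$ be the union of the cylinders of length $m$ that meet $K$. Then

$$\Pr\{x^\sigma\in K,\ x^{\sigma[m,O]}\notin K\}\le\lambda(K_m\setminus K)\to0.$$

We can therefore fix $(y_n)$ with two properties. First, $x^{\sigma_0}\in K$ for some $\sigma_0$. Second, for all $\sigma$ and $O$, if $x^\sigma\in K$ then $x^{\sigma[m,O]}\in K$ for infinitely many $m$.

For $A\in\mathcal E$ choose a cluster point $z_A$ of $(y_n)_{n\in A}$. These points form a null set. So they lie in the union of increasing clopen sets $G_j$ with $\lambda(G_j)<1/2$. Choose clopen sets $O_j\supset G_j$ of measure $1/2$. Then choose $m_1<m_2<\cdots$ so that the schemes $\sigma_j:=\sigma_{j-1}[m_j,O_j]$ all have $x^{\sigma_j}\in K$.

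The points $x^{\sigma_j}$ converge to some $x\in K$, and $x(n)=1_{O_j}(y_n)$ for $m_j\le n<m_{j+1}$. If $z_A\in G_i$, some $n\in A$ has $n\ge m_i$ and $y_n\in G_i$. Then $x(n)=1$. □

**Theorem 3.** There is a thick set $X\subset\Omega$ that does not project onto $\{0,1\}^A$ for any infinite $A\subset\mathbb N$. On $X$, with its relative Borel sets, the coordinate functions satisfy (I) but none of (B), (G), (T).

*Proof.* If $\kappa<\mathfrak c$, take a thick set of cardinality $\kappa$. This is van Handel's case.

Suppose $\kappa=\mathfrak c$. List the compact sets of positive measure as $K_\xi$, and the infinite subsets of $\mathbb N$ as $A_\xi$, for $\xi<\mathfrak c$. By Proposition 2 choose $x_\xi\in K_\xi$ that does not vanish identically on any $A_\eta$ with $\eta\le\xi$. Then $X:=\{x_\xi:\xi<\mathfrak c\}$ is thick.

Given an infinite $A$, take $A_\eta\subset A$ with $A\setminus A_\eta$ infinite. There are $\mathfrak c$ elements of $\{0,1\}^A$ that vanish on $A_\eta$, but fewer than $\mathfrak c$ points of $X$ do so. This proves the first assertion, and with it (I).

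For the trace of $\lambda$, distinct coordinates are at $L^1$ distance $1/2$. So (T) fails. □

**Theorem 4.** The following are equivalent:

(a) $\lambda$ extends to a law on all subsets of $\Omega$.

(b) (T) implies (I) on every measurable space.

(c) (G) implies (I) on every measurable space.

(d) (B) implies (I) on every measurable space.

*Proof.* Assume (a), and let $(f_n)$ be σ-independent. For each $z\in\Omega$ choose a point $x(z)$ as in the definition. The image of the extension of $\lambda$ under $z\mapsto x(z)$ is a law on $\mathcal A$. For this law the $f_n$ are at mutual $L^1$ distances at least $(\beta-\alpha)/2$. So (b) holds, and clearly (b) ⇒ (c) ⇒ (d).

If (a) fails, no law on all subsets of $\Omega$ vanishes on singletons, since a Borel isomorphism would carry it to an extension of $\lambda$. So every law on $(\Omega,2^\Omega)$ is carried by a countable set, and every uniformly bounded class satisfies (B). As in Ref. 16, the coordinate functions then violate (d). □

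Statement (a) is false under CH. It is equiconsistent with the existence of a measurable cardinal (Solovay$^{(13)}$).

## 4. GENERIC EMPIRICAL MEASURES

Enumerate the cylinders of $\Omega$, including $\Omega$ itself, as $c_1,c_2,\dots$. The Borel measures of mass at most $1$ form a compact space under the metric

$$d(\mu,\tau):=\sum_{j\ge1}2^{-j}|\mu(c_j)-\tau(c_j)|,$$

which induces weak convergence. Write $x|\ell$ for the first $\ell$ digits of $x$, and $[b]$ for the cylinder determined by a string $b$.

A *sample of type* $(n,\ell)$ is a sequence $a=(a_1,\dots,a_n)$ of binary strings of length $\ell$. Put $n(a):=n$, $\ell(a):=\ell$, and

$$\lambda_a:=\frac1n\sum_{i=1}^n\lambda(\cdot\mid[a_i]).$$

For a finite sequence $t$ of samples, let $n(t),\ell(t),\lambda_t$ be those of its last term. For the empty sequence they are $1,0,\lambda$. Appending $a$ to $t$ gives $ta$.

**Definitions.** For real $k>0$, a set $S$ of samples is $k$-*large at* $t$ if there are a type $(n,\ell)$, a set $I\subset\{1,\dots,n\}$ with $|I|\le n/k$, and strings $b_i$, $i\in I$, such that

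$$\Pr\{a\in S\}\ge k/n.$$

Here $a_i=b_i$ for $i\in I$, and the other $a_i$ are independent copies of $x|\ell$, where $x$ has law $\lambda_t$. The set is *large at* $t$ if it is $k$-large at $t$ for all $k$.

Necessarily $n\ge k$. A $k$-large set has a finite $k$-large subset. If $S\cup S'$ is $2k$-large, then $S$ or $S'$ is $k$-large. So every finite partition of a large set has a large part.

Let $J_t$ be the set of samples $a$ such that

$$n(a)\ge2n(t),\qquad\ell(a)\ge\ell(t),\qquad d(\lambda_a,\lambda_t)\le n(a)^{-1/4}.$$

Suppose $I=\emptyset$, $n\ge2n(t)$, and $\ell\ge\ell(t)$. Then $\lambda_a(c_j)$ is an average of $n$ independent $[0,1]$-valued variables with mean $\lambda_t(c_j)$. Hence $E\,d(\lambda_a,\lambda_t)\le n^{-1/2}$, and

$$\Pr\{a\in J_t\}\ge1-n^{-1/4}.\tag{2}$$

In particular $J_t$ is large at $t$.

A *node* is a finite sequence of samples in which each term belongs to $J_t$, where $t$ is the sequence of preceding terms. A *condition* is a tree $T$ of nodes with a *stem* $s$, comparable with all its nodes, such that $\{a:ta\in T\}$ is large at $t$ whenever $s\subseteq t\in T$. Let $\mathbb Q$ be the set of conditions, ordered by inclusion. For $s\subseteq t\in T$, let $T_t$ consist of the nodes of $T$ comparable with $t$. A *pure extension* of $T$ is a condition $T'\le T$ with the same stem.

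Along any branch the laws $\lambda_t$ converge to a law $\nu$. Since sample sizes at least double, a branch through $ta$ has

$$d(\nu,\lambda_t)\le7\,n(a)^{-1/4}.\tag{3}$$

Let $\dot\nu$ name the limit along the generic branch.

We will show that thick sets stay thick for $\lambda$ and become thick for $\dot\nu$. The two arguments run together, with the following notation.

- **Case 1:** $\mu_t:=\lambda$ for all $t$, and $\dot\mu:=\lambda$.
- **Case 2:** $\mu_t:=\lambda_t$, and $\dot\mu:=\dot\nu$.

All densities are Borel densities with respect to $\lambda$. The next fact is the reason for allowing some sample points to be fixed in the definition of largeness.

**Proposition 3.** In either case, let $S\subset J_t$ be large at $t$. For $a\in S$ let $\tau_a\le\mu_{ta}$ be a measure with density $v_a$. Suppose that $\tau_a\to\tau$ as $n(a)\to\infty$, where $\tau$ has density $v$. Then for almost every $x$ with $v(x)>0$, the set $S^x:=\{a\in S:v_a(x)>0\}$ is large at $t$.

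*Proof.* For each integer $k\ge1$, take $n,\ell,I$ and a random sample $a$ showing that $S$ is $k$-large. Put $\delta:=\Pr\{a\in S\}\ge k/n$. Since $n\ge k$, the averages $E(\tau_a\mid a\in S)$ converge to $\tau$ as $k\to\infty$.

In Case 1 we may assume $0\le v_a\le1$. Put

$$h_k(x):=\delta^{-1}E[1_S(a)v_a(x)]\le1.$$

In Case 2 write $v_a=w_a\,n^{-1}\sum_i2^\ell1_{[a_i]}$, where $0\le w_a\le1$. Let $h_k$ be the density of the average with the terms $i\in I$ omitted. The omitted mass is at most $1/k$. Let $p$ be the density of $\lambda_t$, which is bounded. As $\ell\ge\ell(t)$, we have $p(x)=2^\ell\lambda_t([x|\ell])$. So $h_k=0$ where $p=0$, and elsewhere

$$h_k(x)=\frac{p(x)}{n\delta}\sum_{i\notin I}E\big[1_S(a)w_a(x)\,\big|\,a_i=x|\ell\big].\tag{4}$$

The functions $\psi_i(a_i):=E(1_S\mid a_i)-\delta$, $i\notin I$, are the projections of $1_S$ on mutually orthogonal subspaces. Hence $\sum_iE\psi_i^2\le\delta$. It follows that

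$$e_k(x):=(n\delta)^{-1}\sum_{i\notin I}|\psi_i(x|\ell)|$$

has $L^2(\lambda_t)$ norm at most $(n\delta)^{-1/2}\le1$. By (4), $h_k\le p(1+e_k)$, so $\int h_k^2\,d\lambda\le4\sup p$.

In both cases, then, $(h_k)$ is bounded in $L^2(\lambda)$, and its integrals over cylinders converge to those of $v$. Thus $h_k\to v$ weakly in $L^2(\lambda)$. By uniform integrability, $v=0$ almost everywhere on the set where $h_k\to0$. So $\limsup h_k(x)>0$ for almost every $x$ with $v(x)>0$.

Fix such an $x$. In Case 1 there is $\gamma\in(0,1/2]$ such that $\Pr\{a\in S^x\}\ge\gamma\delta$ for infinitely many $k$. In Case 2, by (4), there is such a $\gamma$ for which, for infinitely many $k$, some $i\notin I$ has

$$\Pr\{a\in S^x\mid a_i=x|\ell\}\ge\gamma\delta.$$

In that case add $i$ to $I$, with $b_i:=x|\ell$. Since $|I|+1\le2n/k$, in either case $S^x$ is $\gamma k$-large for infinitely many $k$. □

Let $T$ have stem $s$, and let $\dot U$ name an open subset of $\Omega$. Let $\dot\tau$ name the restriction of $\dot\mu$ to $\Omega\setminus\dot U$. Say that $(T,\dot U)$ has *limit* $\tau$ if, for every $\varepsilon>0$,

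$$T_{sa}\Vdash d(\dot\tau,\tau)\le\varepsilon$$

whenever $sa\in T$ and $n(a)$ is large enough. A limit is unique and is inherited by pure extensions. It satisfies $\tau\le\mu_s$, by (3) in Case 2, so it has a density.

**Proposition 4.** Let $T$ be a condition.

(a) If $D\subset\mathbb Q$ is open and dense, $T$ has a pure extension $R$ such that each branch of $R$ has a node $u$ with $R_u\in D$.

(b) If $T$ forces a finite disjunction, some pure extension forces one of its terms.

(c) In either case, and for any $\dot U$, there is a pure extension $R$ such that $(R,\dot U)$ has a limit.

*Proof.* For (a), call $t$ good if $T_t$ has a pure extension as required. If a large set of successors of $t$ are good, the union of their extensions shows that $t$ is good. So a bad node has a large set of bad successors. If the stem were bad, the nodes reached from it through bad nodes would give a condition. This condition has an extension in $D$, whose stem is good, a contradiction.

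The same argument proves (b). When taking unions, first pass to a large set of successors for which the same term is forced.

For (c), let $s$ be the stem. Apply (b) at each $sa$ to a finite $1/n(a)$-net in the space of measures. This gives a measure $\tau_a$ and a pure extension $R^a\le T_{sa}$ forcing $d(\dot\tau,\tau_a)\le1/n(a)$. By compactness and the partition property, there is a $\tau$ such that $\{a:d(\tau_a,\tau)<1/k\}$ is large for each $k$. Choose a finite $k$-large subset $S_k$ of this set. Then take $R:=\bigcup_k\bigcup_{a\in S_k}R^a$. □

Below, $N$ denotes a countable elementary submodel of a sufficiently large $H(\chi)$, containing the forcing in question. A point is *random over* $N$ if it avoids all $\lambda$-null Borel sets coded in $N$. Let $\mathcal S$ be the set of sequences $f=(f(j))_{j\ge0}$ of clopen sets with $\lambda(f(j))\le2^{-j}$, and put

$$U_m(f):=\bigcup_{j\ge m}f(j).$$

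Every null set is included in some $\bigcap_mU_m(f)$. So $x$ is random over $N$ if and only if, for each $f\in\mathcal S\cap N$, there is an $m$ with $x\notin U_m(f)$.

For such an $x$, call $(T,\dot U)$ $x$-*positive* if it belongs to $N$ and has a limit whose density is positive at $x$. The density is to be chosen in $N$; its value at $x$ does not depend on the choice.

**Proposition 5.** In either case, let $x$ be random over $N$ and let $(T,\dot U)$ be $x$-positive. Then some $N$-generic condition $q\le T$ forces $x\notin\dot U$. In Case 1, $q$ can also be made to force that $x$ is random over $N[\dot G]$, where $\dot G$ names the generic filter.

*Proof.* List the open dense sets in $N$ as $D_0,D_1,\dots$, and the names in $N$ for elements of $\mathcal S$ as $\dot f_0,\dot f_1,\dots$. We construct $q$ upward from the stem of $T$. To each node $t$ we attach an $x$-positive pair $(T^t,\dot U^t)$, where $T^t$ has stem $t$. We start with $(T,\dot U)$.

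Suppose $t$ is $k$ steps above the stem and its pair has limit $\tau$. Working in $N$, choose a pure extension $R\le T^t$ as in Proposition 4(a) for $D_k$. Still in $N$, choose for each $ta\in R$ a pure extension $R^a\le R_{ta}$ such that $(R^a,\dot U^t)$ has a limit $\tau_a$, with density $v_a$.

By the definition of $\tau$, we have $\tau_a\to\tau$ as $n(a)\to\infty$. The exceptional set in Proposition 3 is included in a null Borel set coded in $N$. Hence $\{a:v_a(x)>0\}$ is large at $t$. These $a$ give the successors of $t$ in $q$.

In Case 2, attach $(R^a,\dot U^t)$ to $ta$. In Case 1, choose in $N$ a sequence of pure extensions $R^{a,m}\le R^a$ such that the pairs

$$\big(R^{a,m},\ \dot U^t\cup U_m(\dot f_k)\big)$$

have limits $\tau_{a,m}$. Then $\tau_{a,m}\le\tau_a$, and the two masses differ by at most $2^{1-m}$. So the densities converge to $v_a$ almost everywhere, and therefore at $x$. Thus one of these pairs is $x$-positive, and we attach it to $ta$.

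This defines a condition $q$ with $q_t\le T^t$. Along a branch, the conditions $T^t$ decrease and the sets $\dot U^t$ increase. By the choice of $R$, for every $k$ and every branch of $q$ we have $T^u\in D_k$ for all sufficiently long nodes $u$ on the branch. For any $q'\le q$, a branch of $q'$ therefore gives

$$q'_u\le T^u\in D_k\cap N\quad\text{for arbitrarily long }u.\tag{5}$$

So $q$ is $N$-generic.

We claim that $q_t\Vdash x\notin\dot U^t$. Otherwise some $q'\le q_t$ forces $c\subset\dot U^t$ for a cylinder $c$ containing $x$. The conditions deciding this inclusion form some $D_k$. By (5), some $T^u$ with $u\supseteq t$ forces it, and so forces $c\subset\dot U^u$. The limit of $(T^u,\dot U^u)$ then vanishes on $c$. Since $x$ is random over $N$, this contradicts $x$-positivity.

At the stem, the claim gives $q\Vdash x\notin\dot U$. In Case 1, the claim at height $k+1$ shows that $q$ forces $x\notin U_m(\dot f_k)$ for some $m$. □

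Taking $\dot U=\emptyset$ in Case 1 shows that $\mathbb Q$ is proper.

**Proposition 6.** (a) If $X\subset\Omega$ is thick for $\lambda$, then $\mathbb Q$ forces that $X$ is thick for $\dot\nu$.

(b) Let $\mathcal F$ consist of Borel functions on $\Omega$, and let $(\Omega,\alpha,\beta)$ be a witness for $\lambda$. Then there is a condition $T$ such that $\mathcal F$ is not totally bounded in $L^1(\nu)$ for the limit $\nu$ along any branch of $T$. The same $T$ has this property in all forcing extensions.

*Proof.* (a) Otherwise some condition forces $X\subset\dot U$ and $\dot\nu(\dot U)\le1-\varepsilon$, with $\dot U$ open and $\varepsilon>0$ rational. Pass to a pure extension $T$ such that $(T,\dot U)$ has a limit in Case 2. This limit has mass at least $\varepsilon$. Take $N$ containing the pair. Since $X$ is thick, the pair is $x$-positive for some $x\in X$ that is random over $N$. This contradicts Proposition 5.

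(b) We build $T$ from the empty node. To each nonempty node $u$ we attach a function $f_u\in\mathcal F$ and compact sets $L_u\subset\{f_u<\alpha\}$ and $M_u\subset\{f_u>\beta\}$. At each node $t$, the law $\mu=\lambda_t$ is to satisfy

$$\mu(M_u)>\tfrac13\quad(\emptyset\ne u\subseteq t),\qquad\mu(M_u\cap L_w)>\tfrac18\quad(\emptyset\ne u\subsetneq w\subseteq t).\tag{6}$$

Given $t$, let $X_1,\dots,X_n$ be independent with law $\lambda_t$, where $n$ is even and large. With probability above $0.9$, their empirical measure $P_n$ satisfies (6), and each $M_u$ in (6) contains more than $n/8$ of the first $n/2$ points.

Since $\lambda_t\ll\lambda$, almost surely some $f\in\mathcal F$ is below $\alpha$ on the first half of the points and above $\beta$ on the second half. By regularity we can choose finitely many $f\in\mathcal F$, with compact sets $L^f\subset\{f<\alpha\}$ and $M^f\subset\{f>\beta\}$, such that with probability above $0.9$ the two halves lie in $L^f$ and $M^f$, respectively, for one of them. So with probability above $0.8$, $P_n$ satisfies all the inequalities required at a successor of $t$ carrying one of these triples $(f,L^f,M^f)$.

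These are strict inequalities concerning finitely many Borel sets $B$. Let $a:=(X_1|\ell,\dots,X_n|\ell)$. By martingale convergence, $\lambda_a(B)\to P_n(B)$ almost surely as $\ell\to\infty$. Together with (2), this shows that for all large even $n$ and suitable $\ell$, with probability above $1/2$, the sample $a$ belongs to $J_t$ and some triple makes (6) true at $ta$. The set of all such $a$ is thus large at $t$. It gives the successors of $t$.

The sets $M_u\cap L_w$ are closed. So the limit along a branch has $\nu(M_u\cap L_w)\ge1/8$ for all nonempty $u\subsetneq w$ on the branch. Hence $\int|f_u-f_w|\,d\nu\ge(\beta-\alpha)/8$. Largeness, the inclusions between Borel sets, and (6) are absolute, which gives the last assertion. □

## 5. COUNTABLY GENERATED SPACES

Let $\dot f_1,\dots,\dot f_r$ name elements of $\mathcal S$. An *interpretation* of them below a condition $p$ consists of $f_1,\dots,f_r\in\mathcal S$ and conditions $p\ge p_0\ge p_1\ge\cdots$ such that $p_m\Vdash\dot f_i(j)=f_i(j)$ for all $i\le r$ and $j<m$.

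A forcing is *preserving* if the following holds. Suppose $x$ is random over $N$, and $N$ contains $p$, the names, and an interpretation below $p$. Then some $N$-generic $q\le p$ forces that $x$ is random over $N[\dot G]$ and that, for all $i$ and $m$,

$$x\notin U_m(f_i)\ \Longrightarrow\ x\notin U_m(\dot f_i).$$

For the next theorem see Ref. 7, Ref. 2 (Sections 6.1 and 6.3), or Ref. 5.

**Theorem 5.** (Judah and Shelah.) A countable support iteration of proper preserving forcings is preserving.

**Proposition 7.** $\mathbb Q$ is preserving. After any countable support iteration of $\mathbb Q$, a set that was thick for a Borel law on $\Omega$ is still thick for that law.

*Proof.* With the data of the definition, let $m_i$ be least with $x\notin U_{m_i}(f_i)$. Put

$$U:=\bigcup_iU_{m_i}(f_i),\qquad\dot U:=\bigcup_iU_{m_i}(\dot f_i).$$

Both belong to $N$, and $p_m\Vdash\lambda(\dot U\setminus U)\le r2^{1-m}$. Choose in $N$ pure extensions $p'_m\le p_m$ such that $(p'_m,\dot U)$ has a limit in Case 1, with density $v_m\le1$. Then

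$$\int_Bv_m\,d\lambda\ge\lambda(B\setminus U)-r2^{1-m}$$

for all clopen sets $B$, and so for all Borel sets. Taking $B=\Omega\setminus U$ shows that $v_m\to1$ almost everywhere off $U$, and hence at $x$. So some $(p'_m,\dot U)$ is $x$-positive. Proposition 5 now shows that $\mathbb Q$ is preserving.

By Theorem 5 the iteration is preserving. By (1) it is enough to consider a set $X$ that is thick for $\lambda$. Suppose a condition $p$ forces $X$ into an open set of measure less than $1-2^{1-m}$. Strengthening $p$, we can write this set as $C\cup U_m(\dot f)$, where $C$ is a fixed clopen set. Take an interpretation $f$ of $\dot f$ below $p$, and an $N$ containing these objects. Since $\lambda(C\cup U_m(f))<1$, some $x\in X$ outside $C\cup U_m(f)$ is random over $N$. An extension of $p$ then forces $x\notin C\cup U_m(\dot f)$, a contradiction. □

**Theorem 6.** If ZFC is consistent, it neither proves nor refutes the following statement:

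> On every countably generated measurable space, a countable, uniformly bounded class of measurable functions is a universal Glivenko–Cantelli class if and only if it is totally bounded in $L^1(P)$ for every law $P$.

*Proof.* Under CH the statement is false, by Corollary 1.

For its consistency, start with a model of CH and iterate $\mathbb Q$ with countable supports for $\omega_2$ steps. Let $V_\xi$ be the model after $\xi$ steps. We use the standard facts on iterations of proper forcings of size $\mathfrak c$ (Refs. 1 and 10):

- The iteration is proper and has the $\aleph_2$-chain condition.
- CH holds in $V_\xi$ for $\xi<\omega_2$.
- If $\xi$ has uncountable cofinality, every real in $V_\xi$ appears at an earlier stage.
- Each later model is an extension of $V_\xi$ by a countable support iteration of $\mathbb Q$.

Work in $V_{\omega_2}$. Let $\mathcal A$ be countably generated, and suppose $\mathcal F$ is not a Glivenko–Cantelli class for some law $P$. We must show that (T) fails.

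Using the indicators of a generating sequence, we may assume that $X\subset\Omega$ with its relative Borel sets. Extend the members of $\mathcal F$ to uniformly bounded Borel functions on $\Omega$. Then $P$ is the trace of a Borel law $\mu$, and Theorem 1 gives a witness $(A,\alpha,\beta)$ for $\mu$. Write $\mu(\cdot\mid A)=\lambda\circ\phi^{-1}$, and put

$$Y:=\phi^{-1}(X),\qquad\mathcal F':=\{f\circ\phi:f\in\mathcal F\}.$$

By (1), $Y$ is thick. For the class $\mathcal F'$, $(\Omega,\alpha,\beta)$ is a witness for $\lambda$.

Next we reflect $Y$ to an intermediate model. Fix a name $\dot Y$ for it that is forced to be thick. For each $\eta<\omega_2$, some $\aleph_1$ names exhaust the reals of $V_\eta$. For each of these names, take a maximal antichain deciding its membership in $\dot Y$. Take also a name for a point of $\dot Y$ outside the open set that the real codes, whenever that set has measure less than $1$. By the chain condition, all these objects involve only stages below some $h(\eta)<\omega_2$.

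Choose $\xi<\omega_2$ of cofinality $\omega_1$, closed under $h$, such that $V_\xi$ contains $\alpha$, $\beta$, and a code for $\mathcal F'$. Then $Y_0:=Y\cap V_\xi$ belongs to $V_\xi$ and is thick there.

Being a witness is absolute, so Proposition 6(b) gives a condition $T\in V_\xi$ for $\mathcal F'$. A condition of the remaining iteration has countable support, so it can be extended by putting $T$ at an unused coordinate. By genericity there is a stage $\eta\ge\xi$ at which the generic branch runs through $T$. Let $\nu\in V_{\eta+1}$ be its limit law.

By Proposition 7, $Y_0$ is thick in $V_\eta$. By Proposition 6(a), it is thick for $\nu$ in $V_{\eta+1}$. By Proposition 7 again, it is thick for $\nu$ in $V_{\omega_2}$.

Since $\phi(Y_0)\subset X$, the set $X$ is thick for $\nu\circ\phi^{-1}$. Let $Q$ be the trace of this law on $X$. By the choice of $T$, $\mathcal F'$ is not totally bounded in $L^1(\nu)$. Hence $\mathcal F$ is not totally bounded in $L^1(Q)$. □

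**Remark.** In this model, (G) still does not imply (B) on subsets of $\Omega$. In the ground model, CH and Fubini's theorem let us choose a point recursively in each compact set of positive measure, so that no two distinct chosen points lie together in infinitely many of the sets $C_j$ of Example 1. The resulting set stays thick, by Proposition 7. The argument of Example 1 excludes a witness for every law on it, and shows that (B) fails. We do not know whether ZFC alone provides a countable class satisfying (G) but not (B) on a countably generated space.
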